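# Recursive Bound Shifting: Quasi-Polynomial Pivot Bounds for Every Entering Rule on Well-Scaled, Well-Conditioned Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized rule for shifting bounds, within the feasibility tolerance, that limits the number of primal simplex pivots however the entering variable is chosen. Consider a linear program with real data, $d$ equations, $n$ nonnegative variables, costs of magnitude at most $C$, and a starting vertex of $\ell_1$-norm $U$. Let $\varepsilon\le C$ be the optimality tolerance, let $\delta$ be the total amount by which the lower bounds may be relaxed, and let $L=\lfloor\log_2 d\rfloor+1$. For every entering rule and every $\kappa\ge1$, the expected number of pivots before the method stops, or meets a tableau entry of magnitude above $\kappa$, is at most

$$\big[(C/\varepsilon)(1+U/\delta)\big]^{L}\,(n\kappa)^{O(L^2)}.$$

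This is quasi-polynomial when $C/\varepsilon$, $U/\delta$ and $\kappa$ are polynomial in $n$. Without shifts, the same parameters allow exponentially many pivots. For Dantzig's rule we replace the dependence on $C/\varepsilon$ by a dependence on its logarithm, provided that the optimum is finite and all tableaux are bounded by $\kappa$.

**Keywords:** Simplex method, Pivot rules, Ratio test, Bound shifting, Degeneracy, Perturbation.

---

This paper asks how much of the efficiency of the simplex method can be secured with no control over the entering variable. We show that a device already found in simplex codes, the shifting of bounds by small amounts, is enough to give a quasi-polynomial bound on well-scaled, well-conditioned problems.

We consider the problem

$$\text{minimize } cx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

where $A$ is a real $d\times n$ matrix of rank $d$ and $n\ge2$. We are given a feasible basis with solution $x^0$, an optimality tolerance $\varepsilon>0$ and a feasibility tolerance $\delta>0$. We write $U=\|x^0\|_1$, $C=\max\{\varepsilon,\|c\|_\infty\}$ and $L=\lfloor\log_2d\rfloor+1$. Arithmetic is exact.

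A basis $B$ is *$\kappa$-bounded* if every entry of its tableau $A_B^{-1}A$ has magnitude at most $\kappa$. This holds, for instance, if the columns of $A$ have length at most one and $\|A_B^{-1}\|_2\le\kappa$. We assume nothing about integrality, subdeterminants or degeneracy.

The classical entering rules take exponentially many pivots in the worst case (Klee and Minty [1972], Goldfarb and Sit [1979]), and Dantzig's rule does so even on networks (Zadeh [1973]). Networks with small integer data are an exception. Orlin [1985] showed that every entering rule is pseudo-polynomial on them if one maintains the strongly feasible bases of Cunningham [1976]. Ahuja and Orlin [1988] obtained a logarithmic dependence on the costs while still admitting any arc of large violation. In both papers a perturbation does the work, and the entering rule stays flexible. Our aim is to carry this division of labor from networks to general real matrices.

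Most later guarantees prescribe the entering variable. This is true of the polynomial network algorithm of Orlin [1997], and of the randomized rules for totally unimodular and related matrices (Dyer and Frieze [1994], Brunsch, Großwendt and Röglin [2015], Dadush and Hähnle [2016]). It is also true of smoothed analysis (Spielman and Teng [2004], Bach and Huiberts [2025]), and of the guided pivot sequences of Kukharenko and Sanità [2026] and Sanità [2026]. Kitahara and Mizuno [2013] treat Dantzig's rule on general problems. Their bound omits degenerate pivots and depends on the smallest positive coordinate of any vertex.

The closest model to ours is that of Bach, Black, Huiberts and Kafer [2025]. They also work within solver tolerances. Under scaling assumptions, they prove a polynomial bound for the shadow vertex rule after one random perturbation of the bounds. Our bound is larger and involves $\kappa$, but it holds for all entering rules. These include Dantzig's rule, steepest edge, Devex, partial pricing, and an adversary who watches the computation. We know of no published subexponential bound for all entering rules in this generality.

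Our rule combines two old ideas. The first is to let variables pass their bounds slightly, as in Harris [1973] and in the EXPAND procedure of Gill, Murray, Saunders and Wright [1989]. EXPAND by itself can cycle (Hall and McKinnon [2004]). The second is the recursive perturbation of degenerate variables due to Wolfe [1963]; see also Ryan and Osborne [1988] and Fletcher [2014]. Logarithmically many layers of small perturbations also appear in work on the isolation lemma (see Gurjar, Thierauf and Vishnoi [2017]).

The reason the rule works is as follows. On a network, one perturbation keeps every basic variable away from zero in every feasible basis. For a general matrix we settle for half of them. A random shift puts the right-hand side far from the span of every small set of columns, so at most half of the basic variables can be nearly zero at once. A much smaller shift deals with half of those, and after $L$ levels none is left.

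With real data, "nearly zero" is not zero, and an inner shift cannot simply be withdrawn. The inner shifts therefore accumulate and erode the outer ones. We prevent this by making each level earn much more objective progress per unit of shift than the level above it.

Section 1 proves the main bound. Section 2 sharpens it for Dantzig's rule and its relatives, and Section 3 transfers it to the dual simplex method. Section 4 shows that the feasibility tolerance is needed.

## 1. Arbitrary Entering Rules

### 1.1 Background

The method maintains a vector $u\ge0$, initially zero, and a feasible basis $B$ of the *working problem*. This is (1) with $x\ge0$ replaced by $x\ge-u$. The *slack* $s=x+u$ is nonnegative and vanishes outside $B$. Since $Ax=Ax^0$,

$$As=A(x^0+u),\qquad s_B=A_B^{-1}A\,(x^0+u). \tag{2}$$

Let $\bar c$ be the vector of reduced costs, and call $-\bar c_j$ the *violation* of column $j$. An *entering rule* is any procedure that returns a column of violation at least $\varepsilon$. It may be randomized and may see the entire history, but not our future random numbers.

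There are two operations.

* A **pivot** takes the column $j$ returned by the rule and forms $\alpha=A_B^{-1}A_j$. It raises $x_j$ by the step length $\theta=\min\{s_i/\alpha_i:\alpha_i>0\}$, and a minimizing index leaves the basis. Ties are broken arbitrarily.
* A **shift** increases $u_i$, and hence $s_i$, for some basic indices $i$. It changes neither $x$, nor $B$, nor any reduced cost.

Thus $cx$ never increases. The method *stops* when every violation is below $\varepsilon$, or when $\alpha\le0$. In the second case (1) is unbounded. In the first case $B$ is optimal for the working problem once each cost is raised by less than $\varepsilon$. We shall keep $\|u\|_1\le\delta$ throughout.

To serve Section 2 as well, we describe the algorithm in terms of three quantities:

* a *scale* $\Delta(B)\ge\varepsilon$, such that at basis $B$ the rule always returns a column of violation at least $\Delta(B)$;
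* an integer $\Lambda$ that bounds the number of values the scale can take;
* a number $\Gamma\ge1$.

For an arbitrary entering rule we use

$$\Delta(B)=\varepsilon,\qquad\Lambda=1,\qquad\Gamma=C/\varepsilon. \tag{3}$$

### 1.2 The Shifting Rule

The algorithm proceeds in rounds $r=1,2,\dots$. Round $r$ acts on the guess that all bases are $r$-bounded, so $\kappa$ need not be known. The round uses

$$\beta=\frac{\delta}{\Lambda r(r+1)},\qquad g=128\,n\,(dr\Lambda)^2,\qquad K=1+\left\lfloor\frac{8ndr\,\Gamma\,(U+\delta)}{\beta}\right\rfloor. \tag{4}$$

Each round calls a recursive procedure with levels $0,\dots,L$. Just before a call at level 0, let $\Delta_0$ be the current scale. We then define *shift sizes* $\eta_k$ and *progress targets* $P_k$ by

$$\eta_0=\frac{\Delta_0\beta}{2d},\qquad P_k=Kg^k\eta_k,\qquad P_{k+1}=\frac{\eta_k}{g}. \tag{5}$$

The ratio $M_k=P_k/P_{k+1}=Kg^{k+1}$ is an integer, and

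$$M_k\,\eta_{k+1}=\eta_k/g. \tag{6}$$

```
algorithm RECURSIVE SHIFTING;
begin
    u := 0;
    for r := 1, 2, ... do
    begin
        perform one pivot;
        compute the parameters (4);
        repeat Λ times: compute (5) and call ADVANCE(0);
    end;
end;

procedure ADVANCE(k);
begin
    Δ := Δ(B);
    Z := { i in B : s_i ≤ 2 r P_k / Δ };
    if |Z| > d / 2^k then return;
    if k = L then perform one pivot
    else begin
        for each i in Z, increase u_i by an independent
            uniform random number from [0, η_k / Δ];
        repeat 4 Λ M_k times: call ADVANCE(k+1);
    end;
end;
```

After each pivot we first test whether the method stops, and then examine all active calls.

* A call at level $k$ *succeeds* if $cx$ has decreased by at least $P_k$ since the call began.
* Otherwise it *drops* if the current scale is smaller than the value $\Delta$ that it recorded.

The outermost call that succeeds or drops ends immediately, together with all calls nested in it. A call *fails* if it returns of its own accord, without being ended in one of these ways. Under (3) no call ever drops.

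A call is *admissible* if $|Z|\le d/2^k$. Every call at level 0 is admissible. An admissible call at level $L$ has $Z=\emptyset$.

**Observation 1.** While a call with recorded scale $\Delta$ is active, every entering column has violation at least $\Delta$. Every call nested in it records a scale of at least $\Delta$.

Define the *weight* of a shift by a vector $\xi$, made at basis $B$, to be $\Delta(B)\|\xi\|_1$. The following bounds hold for every outcome, whether or not the guess $r$ is correct.

**Lemma 1.** *The shifts made during a call at level $k$ have total weight at most $2d\eta_k$. Those made by its nested calls have total weight at most $\eta_k/(16ndr^2\Lambda)$. At all times $\|u\|_1\le\delta$. With $H=\Gamma(1+U/\delta)$, round $r$ performs at most $H^L(nr\Lambda)^{O(L^2)}$ pivots.*

**Proof.** We use downward induction on $k$. Level $L$ makes no shifts. At level $k<L$, the call's own shift has weight at most $d\eta_k$. By induction and (6), its nested calls contribute at most

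$$4\Lambda M_k\cdot2d\eta_{k+1}=\frac{8\Lambda d\,\eta_k}{g}=\frac{\eta_k}{16ndr^2\Lambda}\le d\eta_k .$$

By Observation 1, a call at level 0 increases $\|u\|_1$ by at most $2d\eta_0/\Delta_0=\beta$. Round $r$ therefore adds at most $\delta/(r(r+1))$, and these amounts sum to $\delta$.

The number of pivots in round $r$ is at most

$$1+\Lambda\prod_{k=0}^{L-1}4\Lambda M_k=1+\Lambda(4\Lambda K)^L g^{L(L+1)/2}.$$

Since $K\le1+8nd\Lambda r^2(r+1)H$, the last claim follows. ∎

### 1.3 Random Perturbations

The next lemma is a standard type of union bound. It lets one random shift guard against all future bases at once.

**Lemma 2.** *Let $T$ be a real $m\times n$ matrix with $1\le m\le d$. Let $a\in\mathbb R^m$, and let $\xi$ be uniform in $[0,h]^m$. With probability at least $1-1/(4\Lambda)$, the point $a+\xi$ has $\ell_\infty$-distance greater than $\rho=h/(8nd\Lambda)$ from the span of every set of fewer than $m/2$ columns of $T$.*

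**Proof.** Put $j=\lceil m/2\rceil-1$, so that $m-j\ge j+1$. There is a family of at most $n^j$ subspaces of dimension $j$ such that each span in question lies in one of them. Fix one such subspace $W$.

Take an $m\times j$ matrix whose columns span $W$. Choose a set $I$ of $j$ rows whose determinant has the largest magnitude. By Cramer's rule, there are coefficients $|\lambda_{il}|\le1$ such that

$$w_i=\sum_{l\in I}\lambda_{il}w_l\qquad\text{for all }w\in W,\ i\notin I.$$

When $j=0$ the sum is empty. If $a+\xi$ is within $\rho$ of $W$, then for every $i\notin I$,

$$\Big|(a+\xi)_i-\sum_{l\in I}\lambda_{il}(a+\xi)_l\Big|\le(j+1)\rho\le d\rho .$$

Given $\xi_I$, each of the other $m-j$ coordinates must therefore fall in a fixed interval of length $2d\rho=h/(4n\Lambda)$. This has probability at most $(4n\Lambda)^{-(j+1)}$. Multiplying by $n^j$ gives at most $1/(4\Lambda)$. ∎

### 1.4 Complexity Analysis

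Fix a round $r$. In analyzing it, we regard the round as *halted* once the method stops or the current basis is not $r$-bounded. Calls that are active at that moment do not fail. We assume that the scale takes at most $\Lambda$ values on $r$-bounded bases, as it does under (3). Probabilities concerning a call are conditional on the history before that call.

**Lemma 3.** *Consider an admissible call at level $k<L$. There is an event, determined once the call has made its own shift and having probability at least $1-1/(4\Lambda)$, on which all of its calls to level $k+1$ are admissible.*

**Proof.** Let $B$, $s$, $u$, $\Delta$ and $Z$ be the values at the start of the call, before its shift $\xi$. Put $F=B\setminus Z$, $m=|Z|$ and $h=\eta_k/\Delta$. Consider the start of one of its calls to level $k+1$, and denote the values at that moment by $B'$, $s'$, $u'$, $\Delta'$ and $Z'$.

We first show that the variables in $F$ are still large. The outer call has not succeeded. By Observation 1, the step lengths since it began sum to less than $P_k/\Delta$. A pivot of length $\theta$ lowers a slack by at most $r\theta$, and shifts only raise slacks. Each $i\in F$ began with slack above $2rP_k/\Delta$. Hence it has remained basic, and

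$$s'_i>rP_k/\Delta\ge2rP_{k+1}/\Delta'.$$

So $F\subseteq B'$, and $Z'$ lies in $B'\setminus F$, a set of $m$ elements. This settles the case $m=0$.

Let $m\ge1$, and let $T$ consist of the rows of $A_B^{-1}A$ indexed by $Z$. Its entries have magnitude at most $r$. Its columns indexed by $F$ vanish, and those indexed by $Z$ form the identity.

Write $u'=u+\xi+v$, where $\xi$ is extended by zeros and $v$ is the sum of the shifts made by nested calls so far. By (2),

$$Ts'=s_Z+\xi+Tv .$$

With $J=B'\setminus(F\cup Z')$, this becomes

$$s_Z+\xi-T_Js'_J=T_{Z'}s'_{Z'}-Tv. \tag{7}$$

We bound the two terms on the right. Every slack in $Z'$ is at most $2rP_{k+1}/\Delta=2rh/g$, so

$$\|T_{Z'}s'_{Z'}\|_\infty\le\frac{2dr^2h}{g}\le\frac{h}{16nd\Lambda}.$$

By Lemma 1 and Observation 1,

$$\|Tv\|_\infty\le r\|v\|_1\le\frac{h}{16nd\Lambda}.$$

Hence $s_Z+\xi$ is within $h/(8nd\Lambda)$ of the span of the columns $T_J$.

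Now take the event of Lemma 2 with $a=s_Z$. It depends only on $\xi$ and the earlier history. On this event $|J|\ge m/2$, so $|Z'|\le m/2\le d/2^{k+1}$. ∎

**Lemma 4.** *An admissible call fails with probability at most $1/(2\Lambda)$.*

**Proof.** We use downward induction on the level. At level $L$, every basic slack exceeds $2rP_L/\Delta$. Unless the method stops, the pivot has length more than $2P_L/\Delta$ and lowers $cx$ by more than $P_L$. So the call does not fail.

Let $k<L$, and condition on a shift for which the event of Lemma 3 occurs. Divide the $4\Lambda M_k$ planned calls to level $k+1$ into $4M_k$ consecutive blocks of $\Lambda$ calls. Call a block *clean* if none of its calls fails. A block that is never started counts as clean. By induction, each block is clean with probability at least $1/2$, given everything before it.

Suppose that the outer call fails. Then all blocks were completed, and every call in a clean block either succeeded or dropped. There cannot be $\Lambda$ consecutive drops, because the scale takes at most $\Lambda$ values. So each clean block contains a success and lowers $cx$ by at least $P_{k+1}$. The outer call did not succeed, so fewer than $M_k$ blocks were clean.

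The number of clean blocks stochastically dominates a binomial variable with mean $2M_k$ and variance $M_k$. By Chebyshev's inequality, it is below $M_k$ with probability at most $1/M_k\le1/(4\Lambda)$. Adding the probability excluded in Lemma 3 gives $1/(2\Lambda)$. ∎

**Lemma 5.** *Suppose that no call at level 0 can succeed before the round is halted. Then the round is halted with probability at least $1/2$.*

**Proof.** By Lemma 4, with probability at least $1/2$ none of the $\Lambda$ calls at level 0 fails. If the round were not halted, all $\Lambda$ calls would then drop, which is impossible. ∎

We now verify the hypothesis of Lemma 5. By (4) and (5),

$$P_0=\frac{K\Delta_0\beta}{2d}>4nr\,\Gamma\Delta_0(U+\delta). \tag{8}$$

At any $r$-bounded basis, (2) gives

$$\|s\|_1\le dr(U+\delta). \tag{9}$$

At such a basis, therefore,

$$cx^0-cx\le C\big(U+\|s\|_1+\|u\|_1\big)\le2drC(U+\delta).$$

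Under (3) we have $\Gamma\Delta_0=C$, so this decrease is less than $P_0$. Hence no call at level 0 can succeed before the round is halted.

It remains to add up the rounds. Fix $\kappa\ge1$ and an integer $t\ge1$. Given the past, each round $r\ge\kappa$ has probability at least $1/2$ of either stopping the method or visiting, after its opening pivot, a basis that is not $\kappa$-bounded. The opening pivots ensure that different rounds account for different visits.

Let $R$ be the round in which the method stops or makes its $t$-th such visit. Then $R$ is stochastically dominated by $\lceil\kappa\rceil+G_1+\dots+G_t$, where the $G_i$ are independent geometric variables of mean 2. Minkowski's inequality gives, for $p\ge2$,

$$\mathbb E R^p\le(\lceil\kappa\rceil+t)^p\,p^{O(p)}.$$

By Lemma 1, the first $R$ rounds perform at most $H^L(nR)^{O(L^2)}$ pivots. Taking $p=O(L^2)$ and using $L\le n$, we obtain the main result.

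**Theorem 1.** *Run RECURSIVE SHIFTING with the choices (3), on any problem (1) and with any entering rule. The total shift never exceeds $\delta$. For every $\kappa\ge1$ and every integer $t\ge1$, the expected number of pivots until the method stops, or has made $t$ visits to bases that are not $\kappa$-bounded, is at most*

$$\Big[\frac C\varepsilon\Big(1+\frac U\delta\Big)\Big]^{L}\,(n\kappa t)^{O(L^2)}.\qquad∎$$

**Remark.** The theorem counts all pivots, degenerate or not. Only the bases actually visited matter, and a few of them may be arbitrarily ill-conditioned. Suppose that $C/\varepsilon$, $U/\delta$ and $\kappa$ are polynomial in $n$, and that only polynomially many visits are to bases that are not $\kappa$-bounded. Then the method stops after $2^{O(\log^3n)}$ pivots in expectation.

## 2. Dantzig's Rule and Its Relatives

On networks, choosing columns of large violation turns a polynomial dependence on the costs into a logarithmic one. We now obtain a similar improvement. In this section we assume that (1) has a finite optimum and that *every* basis of $A$ is $\kappa$-bounded. The least such $\kappa$ is the circuit imbalance of $A$ (see Ekbatani, Natura and Végh [2022]).

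Let $V(B)\ge0$ be the largest violation at $B$. For $\gamma\ge1$, call an entering rule *$\gamma$-greedy* if it always returns a column of violation at least $\max\{\varepsilon,V(B)/\gamma\}$.

Dantzig's rule is 1-greedy. Steepest edge, applied to the columns of violation at least $\varepsilon$, is $\sqrt{1+d\kappa^2}$-greedy, because every edge vector has length between $1$ and $\sqrt{1+d\kappa^2}$. The rule of Ahuja and Orlin [1988] becomes 2-greedy if its threshold follows the current largest violation. Their original version holds the threshold fixed during a phase, and it is covered by Theorem 1 only.

Given $\gamma$, we replace (3) as follows:

$$\Delta(B)=\max\big\{\varepsilon2^i:\ i\in\mathbb Z_{\ge0},\ \varepsilon2^i\le\max\{\varepsilon,V(B)/\gamma\}\big\},$$

$$\Lambda=1+\lfloor\log_2(2drC/\varepsilon)\rfloor,\qquad\Gamma=\gamma. \tag{10}$$

At an $r$-bounded basis $V(B)\le C(1+dr)\le2drC$, so the scale takes at most $\Lambda$ values. Also $V(B)\le2\gamma\Delta(B)$.

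The danger is that a shift might create a great deal of new room for improvement. The next lemma bounds that room by the weight of the shift. Let $f(u)$ be the optimal value of the working problem. It is finite, since changing $u$ does not change the recession cone.

**Lemma 6.** *A shift by $\xi$ at basis $B$ satisfies $f(u+\xi)\ge f(u)-n\kappa V(B)\|\xi\|_1$.*

**Proof.** An *elementary vector* is a nonzero vector $z\in\ker A$ of minimal support. If $z_i\ne0$, the rest of the support extends to a basis, and the ratios $-z_l/z_i$ appear in the tableau of that basis. Hence $\|z\|_1\le n\kappa|z_i|$.

Let $x$ be the current point, and let $x^*$ be optimal for $u+\xi$. Every vector of $\ker A$ is a sum of elementary vectors whose nonzero entries agree with it in sign (Rockafellar [1969]). Decompose $x^*-x=\sum_qz^q$ in this way.

Nonbasic bounds were not shifted, so each $z^q$ is nonnegative outside $B$. Consequently

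$$cz^q=\bar cz^q\ge-V(B)\|z^q\|_1 .$$

Start from $x^*$ and treat the shifted indices $i$ in turn. If coordinate $i$ is below $-u_i$, scale down terms $z^q$ with $z^q_i<0$ until it equals $-u_i$. This is possible because $x_i\ge-u_i$. It changes coordinate $i$ by at most $\xi_i$, and so it raises the cost by at most $n\kappa V(B)\xi_i$.

Scaling down a term moves every coordinate toward its value in $x$. Thus no bound that has been satisfied is violated again. The final point is feasible for $u$, and the lemma follows. ∎

Consider a call at level 0 in a round $r\ge\kappa$. Suppose that it starts at basis $B$ with point $x$ and shift vector $u$. Let $s^*$ be the slack of an optimal basic solution of the working problem at that moment. By (9),

$$cx-f(u)=-\bar cs^*\le V(B)\|s^*\|_1\le2\gamma\Delta_0\,dr(U+\delta).$$

By Lemma 1, the shifts made during the call have total weight at most $2d\eta_0=\Delta_0\beta$. By Lemma 6, they lower $f$ by at most $2\gamma nr\Delta_0\beta$. The objective never falls below the current value of $f$. So during the call it decreases by at most

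$$2\gamma r\Delta_0\big(d(U+\delta)+n\beta\big)\le4nr\gamma\Delta_0(U+\delta),$$

which is less than $P_0$ by (8).

Lemma 5 now shows that each round $r\ge\kappa$ stops the method with probability at least $1/2$. Moreover $\Lambda\le2dr\log_2(2C/\varepsilon)$. Adding up the rounds as in Section 1.4 gives the following.

**Theorem 2.** *Suppose that (1) has a finite optimum and that every basis is $\kappa$-bounded. With any $\gamma$-greedy entering rule and the choices (10), RECURSIVE SHIFTING keeps the total shift at most $\delta$. It stops after an expected number of pivots of at most*

$$\Big[\gamma\Big(1+\frac U\delta\Big)\Big]^{L}\,\Big(n\kappa\log_2\frac{2C}{\varepsilon}\Big)^{O(L^2)}.\qquad∎$$

## 3. The Dual Simplex Method

Let $n>d$, and let $B$ be a dual feasible basis with tableau $T$, reduced costs $\bar c\ge0$ and basic solution $\hat x$. In terms of the dual slacks $w$, the dual of (1) is

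$$\text{minimize }\hat xw\quad\text{subject to}\quad w_j-\sum_{i\in B}T_{ij}w_i=\bar c_j\ \ (j\notin B),\qquad w\ge0 .$$

This problem has the form (1), with $n-d$ equations. The primal method applied to it is the dual simplex method applied to (1). Apart from the identity columns, its tableaux are the negative transposes of those of (1). Shifting its bounds amounts to raising nonbasic costs.

Theorem 1 therefore applies to the dual simplex method with cost shifting, under every rule for choosing the infeasible row. The two tolerances exchange roles, $d$ becomes $n-d$, and $\|c\|_\infty$ and $U$ become $\|\hat x\|_\infty$ and $\|\bar c\|_1$.

## 4. The Role of the Feasibility Tolerance

We use the variant of the Klee–Minty cube given by Kitahara and Mizuno [2011]:

$$\text{minimize }-\sum_{i=1}^dp_i\quad\text{subject to}\quad p_i+q_i+2\sum_{l<i}p_l=2^i-1\ \ (1\le i\le d),\qquad p,q\ge0 .$$

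Put $\sigma_i=p_1+\dots+p_i$. Consider the $2^d$ bases that contain exactly one variable from each pair $\{p_i,q_i\}$. At such a basis, $\sigma_i$ equals either $\sigma_{i-1}$ or $2^i-1-\sigma_{i-1}$. Induction on $i$ gives three facts.

* Every basic variable is at least 1.
* The objective $-\sigma_d$ takes each of the values $0,-1,\dots,-(2^d-1)$ once, and bases with consecutive values differ in one pair.
* Raising a nonbasic variable by one unit changes $\sigma_i$ by $\pm1$ from its own pair onward. So these bases are 2-bounded, and all nonbasic reduced costs are $\pm1$.

Take $\varepsilon=C=1$ and start with all $q_i$ basic, so that $U<2^{d+1}$. With suitable tie-breaking, Dantzig's rule visits all $2^d$ bases.

Let $\delta=1/4$. By (2), shifts of total size at most $\delta$ change each basic slack by at most $1/2$. All these bases remain feasible and nondegenerate, so the same pivots occur whatever shifts are made. Since $1+U/\delta\le9\cdot2^d$, we obtain the following.

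**Proposition 1.** *For every $d$ there is an instance with $C=\varepsilon=1$, and an entering rule that visits only 2-bounded bases, on which every bound-shifting strategy takes at least $2^d-1\ge(1+U/\delta)/18$ pivots.* ∎

Thus no bound of our kind can be sublinear in $U/\delta$.

Now divide the right-hand side by $2^d$, so that $U<2$. Without shifts, the rule still takes $2^d-1$ pivots. With $\delta=1/n$, Theorem 1 allows only $2^{O(\log^3n)}$ pivots in expectation before the method stops or leaves the 2-bounded bases.

## 5. Conclusions

Suppose that the data are polynomially scaled relative to the tolerances and that the tableaux stay polynomially bounded. Then no entering rule can force exponentially many pivots in expectation, provided that bounds are shifted as in Section 1.2. The shifting rule never overrides the pricing step, keeps the objective monotone, and needs no information about an optimal solution.

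The result has limits. The bound is quasi-polynomial rather than polynomial. Its constants are far too large to recommend the parameters (4) and (5) for use in floating-point arithmetic. It also gives no guarantee for a run that keeps returning to ill-conditioned bases, because a small inner shift can then be amplified enough to undo an outer one.

We leave two questions open. The first is whether the dependence on $\kappa$ can be removed. The second is whether some shifting rule achieves a bound polynomial in $n$, $\kappa$, $C/\varepsilon$ and $U/\delta$, as one fixed perturbation does for networks with integer data.
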